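\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Aact}{\mathcal{A}_{\mathrm{act}}}
\newcommand{\Acon}{\mathcal{A}_{\mathrm{con}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\br}{\bar{r}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\reg}{\mathsf{R}}

\begin{document}

\title{A Short Proof of the Regret Bounds for\\ Combinatorial Arm Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial bandit, the learner pulls $S$ out of $K$ arms per round. Wen, Han and Zhou showed that under graph feedback with independence number $\alpha$, a single elimination algorithm attains near-optimal instance-dependent and minimax regret. We give a one-page proof of this result, for the same algorithm, that quotes only Hoeffding's inequality. Both bounds follow from one estimate: the $k$-th pull of a suboptimal arm costs $\widetilde O(\sqrt{(\alpha+S)/k})$. The proof also sharpens the logarithmic factors. A similar argument recovers their regret bound for linear contexts, using a slightly modified version of their hierarchical algorithm.
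\end{abstract}

\section{Introduction}

Combinatorial bandits model tasks in which several actions are taken at once, such as filling the $S$ slots of a recommendation page from $K$ items. Under \emph{graph feedback}, pulling an arm also reveals the rewards of its out-neighbors in a known graph. To profit from these side observations, the learner must spread some of its $S$ pulls over the graph while reserving the others for arms that are clearly good.

Wen, Han and Zhou \cite{WHZ} achieve this by adding a set of \emph{confirmed} arms, pulled in every round, to the elimination method of \cite{EMM}. Let $T$ be the horizon, $\alpha$ the independence number of the graph, $\Delta_*$ the gap between the $S$-th and $(S+1)$-th largest means, and $L=\log(2KT/\delta)$. Their main result (Theorems 2.1 and 2.3 of \cite{WHZ}) is that with probability at least $1-\delta$, the regret of their algorithm is both
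\begin{equation}\label{eq:old}
O\left(\frac{(\alpha\log^2K+S)L}{\Delta_*}\right)
\qquad\text{and}\qquad
O\left(\log^2K\,\sqrt{L}\,\big(\sqrt{\alpha ST}+S\sqrt T\big)\right).
\end{equation}

Their proof, the only one we know of, treats the two bounds separately. For the first, it splits the horizon according to the best active arm. For the second, it splits the horizon according to the number of confirmed arms, solves a constrained maximization over the time spent at each observation count, and distinguishes the cases $\alpha\ge S$ and $\alpha<S$. Both arguments import the approximation guarantee for greedy set cover \cite{Chv} and a comparison of domination and independence numbers \cite{ACDK}.

Much of this work is needed because the number of exploring pulls per round changes over time. We count suboptimal pulls instead of rounds, and this changing budget then plays no role.

\subsection{Our Contributions}
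\begin{enumerate}
\item We derive both bounds in \eqref{eq:old} from the single inequality
\begin{equation}\label{eq:key}
\reg^2\le 512\,BLM,\qquad B=S+2\alpha\log(1+K/\alpha),
\end{equation}
where $\reg$ is the regret and $M$ is the number of pulls outside the top $S$ arms. The trivial bounds $M\le\reg/\Delta_*$ and $M\le ST$ finish the proof. The two partitions of the horizon, the maximization and the case distinction all disappear.

\item We prove the two facts behind \eqref{eq:key} from scratch. Confirmation and elimination are correct because the algorithm's benchmark stays close to the $S$-th largest mean. The cost of exploration is bounded by a degree count, which replaces both imported theorems and improves $\log^2K$ to $\log(1+K/\alpha)$.

\item As a supplement, not needed for the main result, we obtain the bound of \cite[Theorem 3.1]{WHZ} for linear contexts. Here we analyze a variant of the original algorithm.
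\end{enumerate}
We do not revisit the lower bounds in \cite{WHZ} or its results on UCB and constrained decisions.

\subsection{Related Work}

\paragraph{Combinatorial Bandits.}
The algorithms, the properties stated in Lemma~\ref{lem:inv}, and the grouping of pulls by observation count are from \cite{WHZ}. The minimax rate $\widetilde\Theta(\sqrt{\alpha ST}+S\sqrt T)$ was identified in \cite{Wen}. Matching each suboptimal pull with an omitted optimal arm is the simplest case of the exchange argument for matroid bandits \cite{KWA}. Accepting good arms while rejecting bad ones appears in top-$S$ identification \cite{BWV}.

\paragraph{Bandits with Graph Feedback.}
The degree count in Lemma~\ref{lem:layer} is a known Tur\'an-type argument. Caro and Henning \cite{CH} use the same recursion for directed domination, and Alon et al.\ \cite{ACGM} apply the argument to greedy dominating sets of feedback graphs. For $S=1$, elimination with a randomized version of this rule is analyzed in \cite{CHK}, and layering arguments are developed in \cite{LTW}. Obtaining a gap-dependent bound by bounding the regret in terms of itself is the self-bounding technique; see, e.g., \cite{ZS}. Our contribution is to combine these ideas in \eqref{eq:key}.

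\paragraph{Linear Contextual Bandits.}
The hierarchy of stages and its independence argument are due to \cite{Aue,CLRS}. We count the pulls in each stage with the standard log-determinant potential (see, e.g., \cite{APS}), in place of the batched potential lemma quoted in \cite{WHZ}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\log$ is the natural logarithm. In a directed graph $G$, $\Nout(\cdot)$ is the out-neighborhood of a vertex or a set, and $G|_U$ is the subgraph induced by $U$. Degrees count self-loops. A set is independent if no edge joins two distinct members of it.

We use Hoeffding's inequality \cite{Hoe} in the following form. If $X$ is a sum of independent variables taking values in intervals of lengths $\ell_i$, then $\mathbb P(|X-\mathbb EX|>u)\le2\exp(-2u^2/\sum_i\ell_i^2)$ for $u>0$.

\section{Combinatorial Bandits with Graph Feedback}\label{sec:graph}

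\subsection{Problem Formulation}
The learner knows a directed graph $G$ on $[K]$ that has all self-loops and independence number $\alpha$. In round $t\in[T]$ it pulls a set $V_t$ of $S$ arms and sees the reward $r_{t,a}\in[0,1]$ of every $a\in\Nout(V_t)$. Rewards in different rounds are independent, and each arm $a$ has a fixed reward distribution with mean $\mu_a$. Rewards within a round may be dependent.

For the analysis, label the arms so that $\mu_1\ge\dots\ge\mu_K$. We assume $S<K$, as otherwise there is nothing to choose, and set
\[
\Delta_*=\mu_S-\mu_{S+1},\qquad
\reg=\sum_{t=1}^T\bigg(\sum_{i\in[S]}\mu_i-\sum_{a\in V_t}\mu_a\bigg).
\]

\subsection{The Elimination-based Algorithm}
Let $n_{t,a}$ and $\br_{t,a}$ be the number and the average of the observations of arm $a$ in the first $t$ rounds. Fix $\delta\in(0,1)$, and put $L=\log(2KT/\delta)$ and $w(n)=\sqrt{L/n}$, with $w(0)=\infty$.

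\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, we have $|\br_{t,a}-\mu_a|\le w(n_{t,a})$ whenever $n_{t,a}\ge1$.
\end{lemma}

Algorithm~\ref{alg:graph} is Algorithm 1 of \cite{WHZ}. The original pseudocode does not specify which active arms to pull once the pool $U$ is empty, so we allow any choice.\footnote{On the event of Lemma~\ref{lem:conc}, Lemma~\ref{lem:inv}(A) shows that every instruction can be carried out. Off this event, the learner may play arbitrarily if some instruction cannot.} An arm that is neither confirmed nor active is \emph{eliminated}.

\begin{algorithm}[ht]
\caption{Combinatorial Arm Elimination \cite{WHZ}}\label{alg:graph}
\DontPrintSemicolon
Start with $\Acon\gets\varnothing$, $\Aact\gets[K]$ and $N\gets0$.\;
\For{$t=1$ \KwTo $T$}{
 Set $V_t\gets\Acon$ and form the pool $U\gets\{a\in\Aact:n_{t-1,a}=N\}$.\;
 \While{$|V_t|<S$ and $U\ne\varnothing$}{
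  \emph{Greedy pull:} add to $V_t$ an arm $a$ of largest out-degree in $G|_U$; set $U\gets U\setminus\Nout(a)$.\;
 }
 \emph{Filler pulls:} add any further active arms to $V_t$ until $|V_t|=S$.\;
 Play $V_t$ and record the observations.\;
 \If{$\min_{a\in\Aact}n_{t,a}>N$}{
  $N\gets\min_{a\in\Aact}n_{t,a}$.\;
  Let $\rho$ be the $S$-th largest value of $\br_{t,a}$ over $a\in\Acon\cup\Aact$.\;
  Move from $\Aact$ to $\Acon$ every arm with $\br_{t,a}>\rho+4w(N)$.\;
  Delete from $\Aact$ every arm with $\br_{t,a}<\rho-2w(N)$.\;
 }
}
\end{algorithm}

\subsection{Algorithmic Properties}
We need two properties of the algorithm. The first says that all remaining uncertainty concerns active arms, and that these have nearly equal means.

\begin{lemma}\label{lem:inv}
On the event of Lemma~\ref{lem:conc}, at the start of every round:
\begin{enumerate}
\item[(A)] $\Acon\subseteq[S-1]$ and $[S]\subseteq\Acon\cup\Aact$;
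\item[(B)] the means of any two active arms differ by at most $8w(N)$.
\end{enumerate}
\end{lemma}

The reason is that the benchmark $\rho$ is within $w(N)$ of $\mu_S$, so the algorithm in effect compares every arm with one fixed number. The second property says that $N$ grows steadily when time is measured in pulls of active arms.

\begin{lemma}\label{lem:layer}
On the event of Lemma~\ref{lem:conc}, for each $n\ge0$, the rounds that start with $N=n$ contain at most $B=S+2\alpha\log(1+K/\alpha)$ pulls of active arms in total.
\end{lemma}

\begin{remark}
The proof in \cite{WHZ} uses that confirmed arms have at least $N$ observations. This can fail, because $N$ may jump after the least observed arms leave $\Aact$. For example, take $S=2$ and deterministic rewards $(1,\frac13,\frac13,0,0,0)$, and let every arm reveal itself and arms $2,3$. Our proof does not rely on this claim.
\end{remark}

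\subsection{Regret Bounds}
By Lemma~\ref{lem:layer}, the $k$-th suboptimal pull occurs when $N+1\ge k/B$. By Lemma~\ref{lem:inv}, it then costs $O(\sqrt{BL/k})$. Summing over $k$ gives \eqref{eq:key} and hence the main theorem. Appendix~\ref{app:graph} contains the complete proof, including that of the three lemmas.

\begin{theorem}[Instance-dependent and minimax regret]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:graph} satisfies
\[
\reg\le\min\left\{\frac{512\,BL}{\Delta_*},\ \sqrt{512\,BLST}\right\},
\]
where $B=S+2\alpha\log(1+K/\alpha)$ and $L=\log(2KT/\delta)$. The first term is read as $\infty$ if $\Delta_*=0$.
\end{theorem}

Since $K\ge2$, we have $B\le S+4\alpha\log K$, and thus $\sqrt{BST}\le S\sqrt T+2\sqrt{\alpha ST\log K}$. Theorem~\ref{thm:main} therefore implies both bounds in \eqref{eq:old}, with smaller powers of $\log K$.

\section{Combinatorial Linear Contextual Bandits}\label{sec:lin}

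\subsection{Problem Formulation}
In round $t$ the learner now sees contexts $x_{t,a}\in\mathbb R^d$ for $a\in[K]$, pulls a set $V_t$ of $S$ arms, and observes their rewards. The reward $r_{t,a}\in[-1,1]$ has mean $\mu_{t,a}=\theta_*^\top x_{t,a}$, where $\|\theta_*\|_2\le1$ and $\|x_{t,a}\|_2\le1$. The regret is
\[
\reg=\sum_{t=1}^T\bigg(\max_{|V|=S}\sum_{a\in V}\mu_{t,a}-\sum_{a\in V_t}\mu_{t,a}\bigg).
\]
We take the contexts to be fixed in advance and the rewards to be independent over all pairs $(t,a)$. These conditions are implicit in the conditional independence required by \cite[Lemma 3]{WHZ}. We also assume $ST\ge2$.

\subsection{A Hierarchical Elimination Algorithm}
Let $H=\lceil\log_2\sqrt{ST}\rceil$ and $\beta=1+\sqrt{2\log(2KTH/\delta)}$. Apart from the width constant, Algorithm~\ref{alg:lin} departs from Algorithm 3 of \cite{WHZ} in two ways. It ranks arms by their estimates instead of their upper confidence bounds, and it does not store confirmed arms in the data set $\Phi_h$.

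The second change matters. Confirmation at stage $h$ depends on the rewards in $\Phi_h$, so storing confirmed arms there would invalidate the independence argument for Lemma~\ref{lem:linconc}. Our guarantee is for this variant only.

\begin{algorithm}[ht]
\caption{Hierarchical Arm Elimination (a variant of \cite{WHZ})}\label{alg:lin}
\DontPrintSemicolon
Start with $\Phi_h\gets\varnothing$ for $h\in[H]$.\;
\For{$t=1$ \KwTo $T$}{
 $V\gets\varnothing$ and $A\gets[K]$.\;
 \For{$h=1$ \KwTo $H$}{
  $\Sigma\gets I+\sum_{(s,b)\in\Phi_h}x_{s,b}x_{s,b}^\top$ and $\widehat\theta\gets\Sigma^{-1}\sum_{(s,b)\in\Phi_h}r_{s,b}x_{s,b}$.\;
  For $a\in A$, set $\hr_a\gets\widehat\theta^\top x_{t,a}$ and $w_a\gets\beta\|x_{t,a}\|_{\Sigma^{-1}}$.\;
  (1) While $|V|<S$ and some $a\in A$ has $w_a>2^{-h}$, move $a$ from $A$ to $V$ and add $(t,a)$ to $\Phi_h$. If $|V|=S$, leave the loop over $h$.\;
  (2) Let $\rho$ be the $(S-|V|)$-th largest value of $\hr_a$ over $A$. Move from $A$ to $V$ every arm with $\hr_a>\rho+4\cdot2^{-h}$, and delete from $A$ every arm with $\hr_a<\rho-2\cdot2^{-h}$.\;
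 }
 Move any arms from $A$ to $V$ until $|V|=S$, and play $V_t=V$.\;
}
\end{algorithm}

Step (2) moves fewer than $S-|V|$ arms and deletes none of the $S-|V|$ arms with the largest estimates. Hence $|V|\le S\le|V|+|A|$ throughout, and the algorithm is well defined.

\begin{lemma}\label{lem:linconc}
With probability at least $1-\delta$, every estimate computed by Algorithm~\ref{alg:lin} satisfies $|\hr_a-\mu_{t,a}|\le w_a$.
\end{lemma}

\subsection{Algorithmic Properties}
As before, one property bounds the cost of an exploring pull and another bounds the number of such pulls.

\begin{lemma}\label{lem:linprop}
Let $D=d\log(1+ST/d)$. On the event of Lemma~\ref{lem:linconc}, the final data sets satisfy:
\begin{enumerate}
\item[(A)] $\reg\le16\sum_{h=1}^H2^{-h}|\Phi_h|+8\sqrt{ST}$;
\item[(B)] $|\Phi_h|\le(S+4^h\beta^2)D$ for every $h\in[H]$.
\end{enumerate}
\end{lemma}

For (A), we track the value of the best decision that can still be completed from $(V,A)$. This avoids having to assign the optimal arms to stages.

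\subsection{Regret Bounds}
\begin{theorem}\label{thm:lin}
With probability at least $1-\delta$, Algorithm~\ref{alg:lin} satisfies
\[
\reg\le32\beta\sqrt{2DST}+16DS+8\sqrt{ST}.
\]
\end{theorem}

For $\delta=1/(ST)$ we have $\beta=O(\sqrt{\log(2KT)})$, and the failure event adds at most $2$ to the expected regret. Since $D\le2d\log(ST)$, we recover the rate $O(\log(ST)\sqrt{\log(2KT)}(\sqrt{dST}+dS))$ of \cite[Theorem 3.1]{WHZ}, both with high probability and in expectation.

\begin{thebibliography}{ACGM13}

\bibitem[ACDK15]{ACDK} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[ACGM13]{ACGM} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. From bandits to experts: A tale of domination and independence. In \emph{NeurIPS}, 2013. arXiv:1307.4564.

\bibitem[APS11]{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

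\bibitem[Aue02]{Aue} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3:397--422, 2002.

\bibitem[BWV13]{BWV} S.~Bubeck, T.~Wang, and N.~Viswanathan. Multiple identifications in multi-armed bandits. In \emph{ICML}, 2013. arXiv:1205.3181.

\bibitem[CH10]{CH} Y.~Caro and M.~A. Henning. A greedy partition lemma for directed domination. arXiv:1010.2467, 2010.

\bibitem[CHK16]{CHK} A.~Cohen, T.~Hazan, and T.~Koren. Online learning with feedback graphs without the graphs. In \emph{ICML}, 2016. arXiv:1605.07018.

\bibitem[Chv79]{Chv} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem[CLRS11]{CLRS} W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

\bibitem[EMM06]{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.

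\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58:13--30, 1963.

\bibitem[KWA+14]{KWA} B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In \emph{UAI}, 2014. arXiv:1403.5045.

\bibitem[LTW20]{LTW} T.~Lykouris, \'E.~Tardos, and D.~Wali. Feedback graph regret bounds for Thompson Sampling and UCB. In \emph{ALT}, 2020. arXiv:1905.09898.

\bibitem[Wen25]{Wen} Y.~Wen. Adversarial combinatorial semi-bandits with graph feedback. arXiv:2502.18826, 2025.

\bibitem[WHZ26]{WHZ} Y.~Wen, Y.~Han, and Z.~Zhou. Optimal arm elimination algorithms for combinatorial bandits. In \emph{AISTATS}, PMLR 300:1621--1629, 2026. Our numbering and comments refer to arXiv:2510.23992 (October 2025).

\bibitem[ZS21]{ZS} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28):1--49, 2021.

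\end{thebibliography}

\clearpage
\appendix

\section{Combinatorial Bandits with Graph Feedback}\label{app:graph}

\subsection{Proof of Lemma~\ref{lem:conc}}
Whether an arm is observed in round $t$ is decided before the rewards of that round are drawn. Its successive observations, continued by fresh draws after the horizon, are therefore i.i.d. By Hoeffding's inequality, the average of the first $n$ misses the mean by more than $w(n)$ with probability at most $2e^{-2L}\le\delta/(KT)$. Take a union bound over the arms and $n\in[T]$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}
We show by induction that
\begin{equation}\label{eq:inv}
\mu_a<\mu_S\ \text{ for eliminated }a,\qquad
\mu_a-w(n_{t,a})>\mu_S\ \text{ for confirmed }a,
\end{equation}
which implies (A). Initially \eqref{eq:inv} and (B) are trivial. They persist between updates of $N$, because counts only grow.

Consider an update at time $t$, and write $w=w(N)$ for the new value of $N$. Active arms have $|\br_{t,a}-\mu_a|\le w$, and confirmed arms have $\br_{t,a}>\mu_S$ by \eqref{eq:inv}. So all $S$ arms of $[S]\subseteq\Acon\cup\Aact$ have $\br_{t,a}\ge\mu_S-w$. Every uneliminated arm outside $[S-1]$ is active, and so has $\br_{t,a}\le\mu_S+w$. Hence
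\[
|\rho-\mu_S|\le w.
\]
A newly eliminated arm thus has $\mu_a\le\br_{t,a}+w<\rho-w\le\mu_S$. A newly confirmed arm has $\mu_a-w(n_{t,a})\ge\br_{t,a}-2w>\rho+2w>\mu_S$. This proves \eqref{eq:inv}. An arm that stays active has $\mu_a\in[\rho-3w,\rho+5w]$, which proves (B). \qed

\subsection{Proof of Lemma~\ref{lem:layer}}
A greedy pull removes $q$ arms from the pool $U$, where $q$ is the largest out-degree in $G|_U$. Every nonempty induced subgraph of $G|_U$ has average in-degree at most $q$. It therefore has a vertex with at most $2q-1$ in- or out-neighbors, itself included. Repeatedly choosing such a vertex and deleting these neighbors builds an independent set, so $|U|\le\alpha(2q-1)$. Equivalently, $q\ge(|U|+\alpha)/(2\alpha)$. Thus each greedy pull multiplies $|U|+\alpha$ by at most $1-\frac1{2\alpha}\le e^{-1/(2\alpha)}$.

While $N=n$, the pool only shrinks, even between rounds, because an arm removed from it is observed in that round. As $\alpha\le|U|+\alpha\le K+\alpha$, there are at most $2\alpha\log(1+K/\alpha)$ greedy pulls. Filler pulls occur only when the pool is empty. In that case all active counts exceed $n$ at the end of the round, and $N$ increases. So there are at most $S$ filler pulls. \qed

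\subsection{Proof of Theorem~\ref{thm:main}}
Work on the event of Lemma~\ref{lem:conc}. Call a pull of an arm outside $[S]$ a \emph{mistake}, and let $M$ be the number of mistakes. In each round, match $V_t\setminus[S]$ bijectively with $[S]\setminus V_t$. By Lemma~\ref{lem:inv}(A), both sets consist of active arms. Give a mistake $a$ matched with $i$ the cost $\mu_i-\mu_a\ge\Delta_*$. The costs add up to $\reg$.

Suppose the $k$-th mistake, in order of time, is made when $N=n$. By Lemma~\ref{lem:inv}(B), its cost is at most
\[
\min\{1,8w(n)\}\le8\sqrt{\frac{2L}{n+1}}\overset{\rm(a)}{\le}8\sqrt{\frac{2BL}{k}},
\]
where (a) holds because $k\le(n+1)B$ by Lemma~\ref{lem:layer}. Since $\sum_{k\le M}k^{-1/2}\le2\sqrt M$, we get $\reg^2\le512\,BLM$. The two bounds follow from $M\le\reg/\Delta_*$ and $M\le ST$.\footnote{If $\Delta_*=0$, counting only mistakes of positive cost gives the first bound with $\Delta_*$ replaced by the least positive value of $\mu_i-\mu_a$ over $i\le S<a$.} \qed

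\section{Combinatorial Bandits with Linear Contexts}

\subsection{Proof of Lemma~\ref{lem:linconc}}
Besides the contexts, stage $h$ of round $t$ reads only the pair $(V,A)$ left by stage $h-1$ and the data placed in $\Phi_h$ in earlier rounds. Fix the free choices, say by smallest index. We then obtain the same run by executing stage $1$ of all rounds, then stage $2$ of all rounds, and so on.

The choices in step (1) do not depend on the rewards in $\Phi_h$. So once the first $h-1$ stages are finished, with only the rewards in $\Phi_1,\dots,\Phi_{h-1}$ revealed, all of $\Phi_h$ is determined. It is disjoint from the earlier sets. Conditionally on those stages, its rewards are therefore independent and have their original distributions.

Under this conditioning, fix an estimate of stage $h$, and put $x=x_{t,a}$ and $c_{s,b}=x^\top\Sigma^{-1}x_{s,b}$. Then
\[
\hr_a-\mu_{t,a}=\sum_{(s,b)\in\Phi_h,\ s<t}c_{s,b}(r_{s,b}-\mu_{s,b})-x^\top\Sigma^{-1}\theta_*.
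\]
As $\Sigma\succeq I$, the last term is at most $\|x\|_{\Sigma^{-1}}$ in absolute value. Also $\sum c_{s,b}^2=x^\top\Sigma^{-1}(\Sigma-I)\Sigma^{-1}x\le\|x\|_{\Sigma^{-1}}^2$. By Hoeffding's inequality, the sum exceeds $(\beta-1)\|x\|_{\Sigma^{-1}}$ in absolute value with probability at most $2e^{-(\beta-1)^2/2}=\delta/(KTH)$. Take a union bound over $a$, $t$ and $h$. \qed

\subsection{Proof of Lemma~\ref{lem:linprop}}
(A) Fix a round. Let $F$ be the sum of the means in $V$ plus the sum of the $S-|V|$ largest means in $A$. It starts at the optimal value and ends at the value of $V_t$, so its total decrease is the regret of the round.

Let $\tau$ be the $(S-|V|)$-th largest mean in $A$. At the start of step (2), all estimates on $A$ have error at most $w=2^{-h}$, so $|\rho-\tau|\le w$. The arms moved have means above $\rho+3w>\tau$, and the arms deleted have means below $\rho-w\le\tau$. Hence step (2) leaves $F$ unchanged. The means remaining in $A$ lie in $[\rho-3w,\rho+5w]$.

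Any other move of an arm $a$ from $A$ to $V$ lowers $F$ by $\max\{0,\tau-\mu_{t,a}\}$, which is at most the spread of the means in $A$. In step (1) of stage $h$, this spread is at most $16\cdot2^{-h}$, by the previous stage if $h>1$ and trivially if $h=1$. In the final filling it is at most $8\cdot2^{-H}\le8/\sqrt{ST}$. Over all rounds there are $|\Phi_h|$ moves of the first kind and at most $ST$ of the second, which gives (A).

\medskip\noindent
(B) Let $\eta=4^{-h}\beta^{-2}$. Suppose a round adds $m\le S$ pairs to $\Phi_h$, and let $P$ be the sum of $\Sigma^{-1/2}xx^\top\Sigma^{-1/2}$ over their contexts $x$. Step (1) ensures $\operatorname{tr}P\ge m\eta$, so $\log\det\Sigma$ increases by
\[
\log\det(I+P)\ge\log(1+\operatorname{tr}P)\ge\frac{m\eta}{1+m\eta}\ge\frac{m}{S+1/\eta}.
\]
Now $\log\det\Sigma$ starts at $0$, and by the AM--GM inequality it never exceeds $d\log(\operatorname{tr}\Sigma/d)\le D$. Summing over the rounds gives (B). \qed

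\subsection{Proof of Theorem~\ref{thm:lin}}
Work on the event of Lemma~\ref{lem:linconc}, and let $\varepsilon=\beta\sqrt{2D/(ST)}$. For the stages with $2^{-h}\le\varepsilon$, use $\sum_h|\Phi_h|\le ST$. For the others, use Lemma~\ref{lem:linprop}(B) together with $\sum2^{-h}\le1$ and $\sum2^h\le2/\varepsilon$. This gives
\[
\sum_{h=1}^H2^{-h}|\Phi_h|\le\varepsilon ST+DS+\frac{2\beta^2D}{\varepsilon}=DS+2\beta\sqrt{2DST},
\]
and Lemma~\ref{lem:linprop}(A) completes the proof. \qed

\end{document}
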